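# The Optimal Granularity of Label Ranking Reductions for the Ulam Distance Is Θ(√log m)

Claude

*Autonomous unpublished manuscript*

**Abstract.** A label ranking problem with $m$ labels can be reduced to multiclass problems by learning the ranking of each subset of $k$ labels separately. This reduction loses information, and the granularity $k$ that is needed depends on the loss function. We determine it for the Ulam distance. For every fixed $\varepsilon>0$, the class probabilities on subsets of size $O(\sqrt{\log m})$ suffice to predict within a factor $1+\varepsilon$ of the Bayes risk, for every distribution over rankings. With subsets of size $o(\sqrt{\log m})$, no aggregation rule guarantees a fixed factor below $3/2$. The upper bound comes from approximating the Ulam distance, with relative error, by a polynomial of degree $O(\sqrt{\log m})$ in the pairwise preferences. The proof also gives tight bounds on the quantum query complexity of estimating the longest increasing subsequence of an array and its distance to monotonicity.

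**Keywords:** Label ranking · Multiclass classification · Ulam distance · Approximate degree · Longest increasing subsequence

## 1 Introduction

Many methods in preference learning break a structured prediction into smaller ones. In *label ranking*, where an instance is mapped to a total order of $m$ labels, the standard example is to learn one classifier for each pair of labels [17]. Pairwise probabilities suffice to minimize the risk for Kendall's tau and Spearman's rho. They do not suffice for several other losses, including the Ulam distance [16], which counts the labels that must be moved to turn one ranking into another.

Brinker and Hüllermeier [9] responded to this limitation with LR2MC, a reduction that learns one multiclass model for each subset of $k$ labels. They bounded its training error and asked how $k$ should be chosen. Their analysis leaves open how large $k$ must be for the reduction to retain the information that pairs lose.

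This paper answers that question for the Ulam distance. Let $k_\rho(m)$ be the smallest granularity at which some aggregation rule is always within a factor $\rho$ of the Bayes risk. We prove that
$$k_\rho(m)=\Theta\big(\sqrt{\log m}\big)\qquad\text{for every fixed }1<\rho<3/2 .$$
Thus no fixed subset size is enough. On the other hand, multiclass problems with only $k!=m^{o(1)}$ classes retain almost everything that matters for this loss. No assumption is made on the distribution of rankings.

Intuitively, disorder can occur at any of $\log m$ distance scales, and $k$ labels can probe only about $k$ of them. This suggests that $k$ must be at least logarithmic. However, an aggregation rule can combine class probabilities with both positive and negative weights, which gives a quadratic saving. To construct the weights, we design a quantum query algorithm and read off its acceptance probability. The resulting learning method is entirely classical.

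Section 2 introduces the setting. Section 3 describes the reduction and discusses earlier work. The upper and lower bounds are proved in Sect. 4. Section 5 treats computational and query complexity, and Sect. 6 concludes.

## 2 Label Ranking

Let $\mathcal L$ be a set of $m$ labels and $\mathcal L^*$ the set of its rankings. We write $\pi(i)$ for the label at position $i$, and $\pi^{(L)}\in L^*$ for the restriction of $\pi$ to $L\subseteq\mathcal L$. The *Ulam distance* is
$$d(\sigma,\pi)=m-\operatorname{lcs}(\sigma,\pi),$$
where $\operatorname{lcs}(\sigma,\pi)$ is the largest size of a set $L$ with $\sigma^{(L)}=\pi^{(L)}$.

Each instance induces a distribution $P$ on $\mathcal L^*$. Our guarantees hold for each instance separately, so we omit the instance from the notation. The risk of a prediction $\sigma$ and the Bayes risk are
$$R_P(\sigma)=\mathbb E_{\pi\sim P}\,d(\sigma,\pi),\qquad R_P^*=\min_\sigma R_P(\sigma).$$

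## 3 Reduction to Multiclass Classification

### 3.1 Decomposition

As in [9], each set $L$ of $k$ labels defines a classification problem whose classes are the elements of $L^*$. Its class probabilities form the marginal $P_L$, the distribution of $\pi^{(L)}$.

An *aggregation rule of granularity $k$* is a possibly randomized map from $(P_L)_{|L|=k}$ to a ranking $\hat\sigma$. It has *ratio* $\rho$ if $\mathbb E\,R_P(\hat\sigma)\le\rho R_P^*$ for all $P$. We let $k_\rho(m)$ be the least $k$ for which such a rule exists. LR2MC with Bayes-optimal classifiers is a rule that uses only the mode of each marginal.

### 3.2 Aggregation

Our rule uses estimated class probabilities $\hat P_L$. For score functions $g_{\sigma,L}:L^*\to\mathbb R$, which do not depend on the data, it predicts
$$\hat\sigma\in\operatorname*{argmin}_{\sigma\in\mathcal L^*}\ \sum_{|L|=k}\ \sum_{\tau\in L^*}\hat P_L(\tau)\,g_{\sigma,L}(\tau).\tag{1}$$
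The scores are supplied by Theorem 1.

### 3.3 Discussion

The same information model is studied by Halpern et al. [14], who characterize the positional voting rules whose winners it determines exactly. Work on the Ulam median [4,10] assumes access to complete rankings and concerns running time.

Some restriction on $\rho$ is necessary in our result, as a majority argument from [10] shows. Fix an optimal $\sigma^*$ and, for each $\pi$, a longest common subsequence with $\sigma^*$. At most $4R_P^*$ labels are omitted from it with probability at least $1/4$. On the other labels, the strict pairwise majority agrees with $\sigma^*$. Take a largest set that is totally ordered by strict majority, and append the remaining labels. The result is within distance $8R_P^*$ of $\sigma^*$, so pairs already give ratio 9.

The closest work technically concerns the longest increasing subsequence (LIS) of an array of length $n$. Saks and Seshadhri [22] estimate its length within $\varepsilon n$ using $(\log n)^{O(1)}$ queries, for fixed $\varepsilon$. A comparison algorithm with $q$ queries gives scores of granularity $O(q)$, so their result points to polylogarithmic granularity and additive error. This direct conversion cannot reach our bound. Classical algorithms need $\Omega(\log n)$ queries [12,13], and nonadaptive ones need $(\log n)^{\Omega(\log(1/\varepsilon))}$ [20].

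From [22] we take the idea of improving an estimate recursively by optimizing over chains of boxes with sampled boundaries. Counting inversions at all scales is also standard [1]. The algorithm of [22] finds its subproblems through a sequence of splits, each depending on the previous ones. We replace this sequence by a Whitney-type partition defined by independent local tests, which can be searched in square-root time. The same partition converts additive into relative error.

## 4 Theoretical Analysis

The upper bound follows from a decomposition of the loss itself.

**Theorem 1 (Loss decomposition).** *Fix $\varepsilon\in(0,1)$. For every $m\ge2$ there are $k=O(\sqrt{\log m})$ and scores $g_{\sigma,L}$ such that, for all rankings $\sigma$ and $\pi$,*
$$\Big|\sum_{|L|=k}g_{\sigma,L}\big(\pi^{(L)}\big)-d(\sigma,\pi)\Big|\le\varepsilon\,d(\sigma,\pi).$$
*Moreover, $\max_\sigma\sum_L\|g_{\sigma,L}\|_\infty\le m^{1+o(1)}$.*

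The proof occupies Sects. 4.1–4.5. Obtaining polynomials from quantum algorithms is an established method, surveyed in [11].

### 4.1 Preliminaries

We work with an array $f$ of distinct values on $[n]=\{1,\dots,n\}$, where $n=2^{h-1}\ge 2$. A query compares two entries. An *inversion* is a pair $x<y$ with $f(x)>f(y)$. For $A\subseteq[n]$, let $\operatorname{lis}(A)$ be the largest size of a subset of $A$ without inversions.

A *dyadic interval* has the form $\{i2^j+1,\dots,(i+1)2^j\}$, so $h$ lengths occur in $[n]$. Constants in $O(\cdot)$ may depend on accuracy parameters, but never on $n$ or $f$. All query bounds hold in the worst case.

We use three published results and one elementary fact.

- **(F1)** [5] The acceptance probability of a quantum algorithm making $Q$ queries to a string is a sum of functions that each depend on at most $2Q$ entries. For a bit string, it is a polynomial of degree at most $2Q$.
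- **(F2)** [19, Theorems 1.1 and 3.4] Let $\Phi$ be a function on a set of bit strings of equal length. Suppose that vectors $u_{z,i},v_{z,i}$ satisfy $\sum_i\|u_{z,i}\|^2\le C$, $\sum_i\|v_{z,i}\|^2\le C$, and
$$\sum_{i:\,z_i\ne z'_i}\langle u_{z,i},v_{z',i}\rangle=\mathbf 1[\Phi(z)\ne\Phi(z')]$$
for all $z,z'$ in the domain. Then $O(C)$ quantum queries compute $\Phi$ with error probability at most $1/3$.
- **(F3)** [21] Suppose that the values of a polynomial $q$ on $\{0,1\}^N$ lie in an interval of length $b$, and $q(z)\ge q(0)+1$ for all $z\ne0$. Then $\deg q\ge\sqrt{N/(1+b)}$.
- **(F4)** Give the positions nonnegative weights of total $w$. If each interval $G$ in a family has weight at least $c|G|$, then their union has size at most $2w/c$. Indeed, a minimal subfamily with the same union covers each position at most twice.

### 4.2 Searching Among Noisy Tests

We must find the first positive result in a list of statistical tests. Some tests may be borderline, yet different searches must give consistent answers. The next lemma achieves this without a factor $\log h$. It is related to search with bounded-error inputs [15], variable-time search [2], and the adversary approach to finding a first marked item [18].

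Let $s=\lceil(\log_2h)/8\rceil$ and $T=2s$. A *run* of *rate* $p$ is a sequence of $T$ independent bits with mean $p$. It *fires* if every nonempty prefix has more ones than zeros. For a list of distinct runs, $\mathrm{FIRST}$ returns the first one that fires, or reports that there is none.

**Lemma 1 (Search).**

(a) *A run fires with probability at least $2p-1$. If $p\le2^{-10}$, it fires with probability at most $p/h$.*

(b) *Fix $q\ge1$ and $\eta>0$, and let independent runs of arbitrary rates be given. Consider a procedure that makes at most $q$ adaptive calls to $\mathrm{FIRST}$, on lists of length at most $qh$. With $O(\sqrt h)$ quantum queries to the bits, all calls can be answered correctly with probability at least $1-\eta$. The probability is over the runs and the measurements.*

*Proof.* (a) For $p>1/2$, a simple random walk with upward probability $p$ stays positive forever with probability $2p-1$. A firing run has at least $s+1$ ones. For $p\le2^{-10}$, this has probability at most $4^sp^{s+1}\le p2^{-8s}\le p/h$.

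(b) Let $\tau$ be the length of the first prefix without a majority of ones, with $\tau=T$ if the run fires. If $p\le1/4$, Hoeffding's inequality gives $\Pr(\tau>t)\le e^{-t/8}$. If $p>1/4$, the run fires with probability at least $4^{-T}\ge1/(16\sqrt h)$. In both cases,
$$\mathbb E\,\tau^3\le O(1)+16\sqrt h\,T^3\Pr(\text{the run fires}).$$

Consider the classical execution in which every call inspects its list up to the first firing run. Whether a given run is ever inspected is independent of that run. At most $q^2h$ runs are inspected, and at most $q$ of them fire. The expected sum of $\tau^3$ over inspected runs is therefore $O(h+\sqrt h\,T^3)=O(h)$. With probability at least $1-\eta/2$, this sum is at most some fixed $C=O(h)$.

For a list with bits $z$, let $j(z)$ be the index of the first firing run, or $\infty$. It remains to compute $j(z)$ under the promise $\sum_{j<j(z)}\tau_j(z)^3\le C$. Let $e_{z,j,t}$ be the standard basis vector indexed by the first $t-1$ bits of run $j$. For the $t$-th bit of that run, put
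$$w^+_{z,j,t}=\mathbf 1[j=j(z)]\,C^{1/4}t^{-1}e_{z,j,t},\qquad 
w^-_{z,j,t}=\mathbf 1[j<j(z),\ t\le\tau_j(z)]\,C^{-1/4}t\,e_{z,j,t}.$$
Set $u=w^+\oplus w^-$ and $v=w^-\oplus w^+$. Both sums of squared norms are at most $(1+\pi^2/6)\sqrt C$.

If $j(z)=j(z')$, all inner products in (F2) vanish. If $j(z)<j(z')$, only run $j=j(z)$ contributes. Its two versions first differ at some $t\le\tau_j(z')$, and this bit contributes 1. Later bits contribute 0 because their prefixes differ. The case $j(z)>j(z')$ is symmetric. Apply (F2), and reduce the error of each call to $\eta/(2q)$ by repetition. ∎

### 4.3 A Partition into Almost Independent Blocks

Fix $0<\theta\le1/10$ and let $\beta=\theta^2/32$. A *box* $(I,W)$ consists of a dyadic interval $I\subseteq[n]$ and a value interval $W=(w,w']$. Each endpoint of $W$ is infinite or is the entry of $f$ at a known position. The *point set* of the box is $S=\{x\in I:f(x)\in W\}$.

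For a dyadic $F\subseteq I$, let $3F\subseteq\mathbb Z$ be the union of $F$ and its two neighbors of equal length, and let $\hat F=3F\cap I$. The *parts* of $F$ are the dyadic subintervals of $\hat F$ of length $\max(1,|F|/4)$. Let $\operatorname{inv}(F)$ count the inversions in $S\cap\hat F$. We call $F$

- *good* if $\operatorname{inv}(F)\le\beta|F|^2/2$ and every part $J$ has $|S\cap J|\ge2\theta|J|$;
- *bad* if $\operatorname{inv}(F)>\beta|F|^2$ or some part $J$ has $|S\cap J|<\theta|J|$.

A family $\mathcal F$ of dyadic subintervals of $I$ is *admissible* if it contains every bad interval and no good one. Given such a family, a dyadic $D\subseteq I$ is *covered* if it is a singleton or if $3D\subseteq3F$ for some $F\in\mathcal F$. The maximal covered intervals are the *leaves*. They partition $I$, and we number them $D_1,\dots,D_r$ from left to right.

Fix an integer $H\ge4$. For an *offset* $o\in\{0,\dots,H-1\}$, a *block* is the union of the leaves with a common value of $\lfloor(i+o)/H\rfloor$. The leaf $D_i$ is on the *fringe* if $(i+o)\bmod H\in\{0,1,H-2,H-1\}$. It is *quiet* if all leaves $D_j$ with $|j-i|\le3$ are singletons and there is no inversion among them.

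Let $\varphi_o$ be the total length of the fringe leaves that are not quiet. For a uniform offset,
$$\mathbb E_o\,\varphi_o=\frac4H\sum_{D_i\text{ not quiet}}|D_i|.\tag{2}$$

The next lemma shows that solutions chosen separately in the blocks can be joined at small cost.

**Lemma 2 (Gluing).** *Fix an admissible family and an offset. Suppose that $A\subseteq S$ has no inversion between different leaves of the same block. Call a leaf $D$ light if $|A\cap D|\le\theta|D|$, and let $\Lambda$ be the total length of the light leaves. Deleting at most $\theta\Lambda+\varphi_o$ points from $A$ gives a set $A'$ with no inversion between different leaves.*

*Proof.* Assume $r\ge2$. Let $D$ be a leaf with $|D|\ge2$. An adjacent dyadic interval $D'\subseteq I$ of length $|D|/2$ satisfies $3D'\subseteq3D$ and is therefore covered. Hence the lengths of adjacent leaves differ by a factor of at most 2.

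The dyadic parent of a leaf is not covered. It is thus not in $\mathcal F$, and so it is not bad. Since the leaf is a union of parts of its parent, $|S\cap D_i|\ge\theta|D_i|$. If $F$ is the parent of the shorter of two adjacent leaves, then $\hat F$ contains both. Consequently $S$ has at most $4\beta|D_i||D_{i+1}|$ inversions between $D_i$ and $D_{i+1}$.

Let $M_i$ be the lower median of $f$ on $S\cap D_i$. Put $M_i=-\infty$ for $i<1$ and $M_i=\infty$ for $i>r$. A point of $S\cap D_i$ with value above $M_{i+1}$ forms inversions with at least $\theta|D_{i+1}|/2$ points of $S\cap D_{i+1}$. This and the symmetric argument give
$$\big|\{x\in S\cap D_i:f(x)>M_{i+1}\}\big|\le\frac{\theta|D_i|}4,\qquad
\big|\{x\in S\cap D_i:f(x)<M_{i-1}\}\big|\le\frac{\theta|D_i|}4.\tag{3}$$
In particular, $M_1<\dots<M_r$.

First delete all points in fringe leaves that are not quiet. Then delete every remaining $x\in A\cap D_i$ with $f(x)>M_{i+2}$ or $f(x)<M_{i-2}$.

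To count the second deletion, suppose that $f(x)>M_{i+2}$. Then $D_i$ is not quiet, so it is not on the fringe, and $D_{i+1}$ lies in the same block. All points of $A\cap D_{i+1}$ have values above $f(x)>M_{i+2}$, so $D_{i+1}$ is light by (3). Also by (3), the number of such $x$ in $D_i$ is at most $\theta|D_i|/4\le\theta|D_{i+1}|/2$. Points below $M_{i-2}$ are charged to $D_{i-1}$ in the same way. The second deletion thus removes at most $\theta\Lambda$ points.

Now let $x\in D_i$ and $y\in D_j$ survive, where $i<j$ and the two leaves lie in different blocks. If $j-i\ge4$, then $f(x)\le M_{i+2}\le M_{j-2}\le f(y)$. If $j-i\le3$, then one of the two leaves is on the fringe and must be quiet. In neither case is $(x,y)$ an inversion. ∎

**Lemma 3 (Finding a block).** *Fix $\theta$, $H$ and $\eta>0$. For every box there is a random admissible family $\mathcal F$ with the following property. Given any $x\in I$, an algorithm with $O(\sqrt h)$ quantum queries returns, with probability at least $1-\eta$, the block $B_x$ containing $x$ for $\mathcal F$ and an independent uniform offset.*

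*Proof.* Choose a constant $\eta'\le\min(2^{-10},\eta/(10H))$. For each $F$, sample constantly many positions from each part and constantly many pairs from $\hat F$. This gives a test with $O(1)$ comparisons that outputs 1 with probability at least $1-\eta'$ if $F$ is bad, and at most $\eta'$ if $F$ is good.

For every $F$, draw in advance the positions for $T$ independent tests. This costs no queries, and it defines independent runs whose bits cost $O(1)$ queries each. Let $\mathcal F$ consist of the intervals whose runs fire, with all bad intervals added and all good ones removed.

To locate the leaf of a position $y$, list the at most $3h$ intervals $F$ with $y\in3F$. For each, let $D_F$ be the largest dyadic interval with $y\in D_F\subseteq I$ and $3D_F\subseteq3F$, or $\{y\}$ if there is none. Sort the list by decreasing $|D_F|$, breaking ties in a fixed way. The leaf is $D_F$ for the first member $F$ of $\mathcal F$ in the list, or $\{y\}$ if there is no such member.

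Choose the residue $(i+o)\bmod H$ of the leaf $D_i\ni x$ uniformly. This makes $o$ uniform without requiring knowledge of $i$. By moving to adjacent leaves, we find $B_x$ with at most $H$ leaf searches.

The positions searched depend only on $x$, the residue and $\mathcal F$. They are therefore independent of the runs of good and bad intervals. In each search, $\mathrm{FIRST}$ returns the first member of $\mathcal F$ unless a good interval in the list fires or the first bad one fails to fire. By Lemma 1(a), these events have total probability at most $3\eta'+2\eta'$. A union bound over the searches and Lemma 1(b), with error $\eta/2$, finish the proof. ∎

For any function $G$ on intervals, the blocks satisfy
$$\sum_{x\in I}\mathbb E\,\frac{G(B_x)}{|B_x|}=\mathbb E_{\mathcal F,o}\sum_{\text{blocks }B}G(B).\tag{4}$$

### 4.4 Additive Approximation

For $0<a\le1$ and a box with point set $S$, define
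$$u_a(I,W)=\min\big\{|S|,\ \operatorname{lis}(S)+5\theta|I|+a|S|\big\}.$$
We construct estimates lying essentially between $\operatorname{lis}(S)$ and $u_a(I,W)$. Each level of recursion decreases $a$, while the term $5\theta|I|$ does not grow.

Fix a power of two $K\ge12/\beta$. Divide each leaf $D$ into $\min(K,|D|)$ equal dyadic intervals, called *columns*. A *staircase* in a block with columns $J_1,\dots,J_q$ is a sequence $-\infty=t_0\le t_1\le\dots\le t_q=\infty$. Its *cells* are the boxes $(J_i,W\cap(t_{i-1},t_i])$. Let $U_a(B)$ be the largest sum of $u_a$ over the cells of a staircase in $B$.

**Lemma 4 (Contraction).** *Let $H\ge2304/(a\beta)$ and $a'=(1-\beta/288)a$. For every admissible family,*
$$\mathbb E_o\sum_BU_a(B)\le u_{a'}(I,W).$$

*Proof.* The sum is at most $|S|$ because the cells are disjoint. For the other bound, fix an offset and an optimal staircase in each block. Let $A$ be the set of points in their cells, and take $A'$ and $\Lambda$ from Lemma 2. Then $A'$ has no inversion between different columns, so
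$$\sum_J\operatorname{lis}(A'\cap J)\le\operatorname{lis}(S).$$

Define the *excess* and the *slack* of a column $J$ by
$$e(J)=\min\big\{|A'\cap J|-\operatorname{lis}(A'\cap J),\ 5\theta|J|+a|A'\cap J|\big\},$$
$$s(J)=5\theta|J|+a|S\cap J|-e(J),$$
and let $\Sigma=\sum_Js(J)$. The value of $u_a$ on the cell in column $J$ is at most $\operatorname{lis}(A'\cap J)+e(J)+2|(A\setminus A')\cap J|$. Summing gives
$$\sum_BU_a(B)\le\operatorname{lis}(S)+5\theta|I|+a|S|-\Sigma+2\theta\Lambda+2\varphi_o.\tag{5}$$
The definitions also give
$$s(J)\ge a|(S\setminus A')\cap J|\ge0,\qquad s(J)\ge5\theta|J|-|A'\cap J|.\tag{6}$$
Summing the second inequality over the light leaves shows that $\Sigma\ge4\theta\Lambda$.

We claim that also $\Sigma\ge a\beta|I|/72$. The interval $I$ is the union of the singleton leaves and the sets $\hat F$, where $F$ ranges over those members of $\mathcal F$ for which $3F$ is maximal under inclusion. A singleton leaf has excess 0 and slack at least $5\theta$.

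Consider such an $F$. A leaf $D$ meeting $\hat F$ has length at most $2|F|$. Otherwise $|D|\ge4|F|$ and $3F\subsetneq3D\subseteq3F'$ for some $F'\in\mathcal F$, contradicting maximality. Columns meeting $\hat F$ therefore have length at most $\max(1,2|F|/K)$, and every part of $F$ is a union of columns. Since $F$ is not good, one of two cases holds.

- Some part contains points of $S$ at less than a $2\theta$ fraction of its positions. By (6), its slack is at least $3\theta|F|/4$.
- We have $\operatorname{inv}(F)>\beta|F|^2/2$. At most $3|F|^2/K\le\beta|F|^2/4$ of these inversions lie within a column. Each of the others has an endpoint in $(S\setminus A')\cap\hat F$, and a point belongs to at most $3|F|$ of them. There are thus at least $\beta|F|/12$ such points. By (6), the slack in $\hat F$ is at least $a\beta|F|/12$.

Every interval $G$ of the cover therefore has slack at least $a\beta|G|/36$. Spreading the slack of each column over its positions, we obtain the claim from (F4).

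It follows that $-\Sigma+2\theta\Lambda\le-\Sigma/2\le-a\beta|I|/144$. By (2), $\mathbb E_o\,2\varphi_o\le8|I|/H\le a\beta|I|/288$. Substitute these bounds in (5) and use $|S|\le|I|$. ∎

**Lemma 5 (Additive estimate).** *Fix $\delta>0$. For any interval $B\subseteq[n]$, $O(\sqrt h)$ quantum queries suffice to estimate $\operatorname{lis}(B)$ within $\delta|B|$ with probability at least $1-\delta$.*

*Proof.* Call $a$ *attainable* if, for every $\eta>0$, some algorithm with $O(\sqrt h)$ queries returns, for any given box, a number $V$ such that
$$\operatorname{lis}(S)-\eta|I|\le V\le u_a(I,W)+\eta|I|$$
with probability at least $1-\eta$. The value $a=1$ is attainable by sampling, since $u_1=|S|$. We show that if $a$ is attainable, then so is $a'$.

Take $H$ as in Lemma 4 and let $\eta'=\eta/10$. Choose $x\in I$ uniformly, and find $B_x$ by Lemma 3 with error probability $\eta'$. This block has at most $HK$ columns.

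Sample constantly many positions from each column, and let $\mathcal T$ consist of their values and $\pm\infty$. By uniform convergence of empirical distribution functions, the following holds with probability at least $1-\eta'$: for every column $J$, each value interval avoiding $\mathcal T$ contains at most $\eta'|J|$ values of $f(J)$.

Staircases with thresholds in $\mathcal T$ have only constantly many possible cells. Run the algorithm for $a$ on each. Choose its accuracy so that, with probability at least $1-\eta'$, all calls meet their guarantee with tolerance $\eta'$. Let $V_x$ be the largest sum of estimates along such a staircase, clipped to $[0,|B_x|]$.

If none of these steps fails, then
$$\operatorname{lis}(S\cap B_x)-2\eta'|B_x|\le V_x\le U_a(B_x)+\eta'|B_x|.$$
The upper bound is immediate. For the lower bound, a longest increasing subset of $S\cap B_x$ lies in the cells of some staircase. Round each threshold $t_i$ down to $t_i'\in\mathcal T$. The points lost in column $J_i$ have values in $(t_i',t_i]$, so there are at most $\eta'|J_i|$ of them.

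We have $\sum_B\operatorname{lis}(S\cap B)\ge\operatorname{lis}(S)$. By (4) and Lemma 4, the output $|I|V_x/|B_x|$ therefore has expectation between $\operatorname{lis}(S)-5\eta'|I|$ and $u_{a'}(I,W)+4\eta'|I|$, with failures included. It lies in $[0,|I|]$, so averaging constantly many independent copies shows that $a'$ is attainable.

After constantly many steps we reach $a\le\theta$, and the error is at most $(6\theta+\eta)|I|$. To treat an arbitrary interval $B$, regard it as a separate array and pad it to the next power of two with larger, increasing entries. This adds a known amount to its LIS and at most doubles its length. Choose $\theta$ and $\eta$ sufficiently small in terms of $\delta$. ∎

### 4.5 Relative Approximation

Let $d=n-\operatorname{lis}([n])$. Since $d$ may be very small, all errors must now be proportional to $d$, including those caused by failed searches.

**Lemma 6 (Relative estimate).** *Fix $\varepsilon\in(0,1)$. There is an algorithm with $O(\sqrt h)$ quantum queries whose acceptance probability $\alpha$ satisfies $|n\alpha-d|\le\varepsilon d$ for every array.*

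*Proof.* Use the box with $S=I=[n]$, and take $\theta=\varepsilon/10$ and $H=\lceil504/(\beta\theta)\rceil$. Let $X$ be the complement of a longest increasing subset. Then $|X|=d$, and $X$ meets every inversion.

*Localization.* Let $Y$ be the union of $\hat F$ over all $F$ that are not good. Such an $F$ has $\operatorname{inv}(F)>\beta|F|^2/2$, so $|X\cap\hat F|\ge\beta|F|/6\ge\beta|\hat F|/18$. By (F4), $|Y|\le36d/\beta$.

The set $Y$ contains every leaf that is not a singleton. It also contains both endpoints of every inversion $(y,y+1)$, since $\{y\}$ is then not good. Hence all positions in leaves that are not quiet lie within distance 3 of $Y$. By (2),
$$\mathbb E_o\,\varphi_o\le28|Y|/H\le2\theta d.$$

Write $\operatorname{loss}(B)=|B|-\operatorname{lis}(B)$, and let $A$ be a union of longest increasing subsets of the blocks. Then $n-|A|=\sum_B\operatorname{loss}(B)\le d$. In Lemma 2, this gives $(1-\theta)\Lambda\le d$, so $\Lambda\le2d$. The resulting set $A'$ is increasing, and therefore $|A|-2\theta d-\varphi_o\le n-d$.

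Define $\psi(x)=\mathbb E[\operatorname{loss}(B_x)/|B_x|]$, using the random family of Lemma 3. Whatever error probability is chosen in that lemma, (4) yields
$$(1-4\theta)d\le\sum_x\psi(x)\le d.\tag{7}$$
A block with positive loss contains a leaf that is not a singleton or an inversion between adjacent positions. Thus $\psi(x)=0$ unless $x$ is within distance $H$ of $Y$.

*A gate.* Give each dyadic $F\subseteq[n]$ a fresh run. Each bit records whether $N$ independent uniform pairs from $\hat F\times\hat F$ include an inversion. Choose the constant $N$ so that the rate $p_F$ is at least $1-\theta$ whenever $F$ is not good. For every $F$,
$$p_F\le2N|X\cap\hat F|/|\hat F|.\tag{8}$$

For a position $x$, list the at most $(2H+3)h$ intervals $F$ for which $\hat F$ is within distance $H$ of $x$. Apply Lemma 1(b) with error $\theta$. If a run is returned, read it directly, and *open the gate* only if it fires. This takes $O(\sqrt h+T)=O(\sqrt h)$ queries. Let $\omega(x)$ be the probability that the gate opens. By Lemma 1, $\omega(x)\ge1-3\theta$ for all $x$ within distance $H$ of $Y$.

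We next bound $\sum_x\omega(x)$. By (8) and (F4), the sets $\hat F$ with $p_F>2^{-10}$ have a union of size at most $2^{12}Nd$. They therefore occur in the lists of at most $(2H+1)2^{12}Nd$ positions. By Lemma 1(a), the other intervals contribute at most
$$\sum_F(2H+1)|\hat F|\,\frac{p_F}{h}\le\frac{2N(2H+1)}h\sum_F|X\cap\hat F|\le6N(2H+1)d,$$
because each position lies in $\hat F$ for at most $3h$ intervals $F$. Hence $\sum_x\omega(x)\le Cd$ for a constant $C\ge1$ depending only on $\varepsilon$.

*The algorithm.* Put $\delta=\theta/C$. Choose $x$ uniformly, and reject unless the gate opens. Using fresh randomness, find $B_x$ by Lemma 3 and estimate $\operatorname{loss}(B_x)/|B_x|$ by Lemma 5, both with parameter $\delta$. Clip the estimate to $[0,1]$ and accept with that probability.

Given $x$ and an open gate, the acceptance probability is within $3\delta$ of $\psi(x)$. Therefore
$$\Big|n\alpha-\sum_x\omega(x)\psi(x)\Big|\le3\delta Cd=3\theta d.$$
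By (7) and the lower bound on $\omega$, the sum lies between $(1-7\theta)d$ and $d$. Since $10\theta=\varepsilon$, the lemma follows. ∎

*Proof of Theorem 1.* Fix $\sigma$, and let $n$ be the least power of two with $n\ge m$. For $x\le m$, let $f(x)$ be the position of $\sigma(x)$ in $\pi$. For $x>m$, let $f(x)=x$. Then $d=d(\sigma,\pi)$, and each comparison is either known in advance or is a pairwise preference of $\pi$.

By Lemma 6 and (F1), $n\alpha$ is a polynomial of degree at most $\Delta=O(\sqrt h)$ in these preferences, and it has the required accuracy. Expand it in parity functions. Each term involves at most $2\Delta$ labels. Set $k=\min(m,2\Delta)$, assign each term to a $k$-set $L$ containing its labels, and let $g_{\sigma,L}$ be the sum of the terms assigned to $L$.

It remains to bound the coefficients. Fix all classical sampling randomness. The algorithm then consists of $O(1)$ steps, each a comparison, a quantum call to $\mathrm{FIRST}$, or a check that a run fires. Each step has $O(h)$ outcomes. Given the earlier outcomes, it accesses a fixed set of $O(hT)$ comparisons. The acceptance probability therefore depends on only $M=h^{O(1)}$ input bits.

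Let the algorithm reject if it detects inconsistent comparisons. Its acceptance probability is then defined, and lies in $[0,1]$, on all of $\{0,1\}^M$. By Parseval's identity and the Cauchy–Schwarz inequality, the absolute values of its coefficients sum to at most
$$(M+1)^{\Delta/2}=\exp\big(O(\sqrt h\log h)\big)=m^{o(1)}.$$
Average over the sampling randomness and multiply by $n<2m$. ∎

**Corollary 1 (Risk bound).** *Use the scores of Theorem 1 in (1). If $\|\hat P_L-P_L\|_1\le\zeta$ for all $L$, then*
$$R_P(\hat\sigma)\le\frac{1+\varepsilon}{1-\varepsilon}\,R_P^*+m^{1+o(1)}\zeta .$$

*Proof.* For every $\sigma$, the objective in (1) is within $\varepsilon R_P(\sigma)+m^{1+o(1)}\zeta$ of $R_P(\sigma)$. Apply this to $\hat\sigma$ and to a Bayes-optimal ranking. ∎

### 4.6 A Matching Lower Bound

We combine the bit-flip permutations used in monotonicity testing [6] with the duality between polynomial degree and indistinguishable distributions [7].

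**Theorem 2 (Loss of information).** *For every $\gamma>0$ there is $c>0$ such that the following holds for all sufficiently large $m$ and $2\le k\le c\sqrt{\log m}$. There are distributions $P^+$ and $P^-$ with the same marginals on all $k$-sets such that*
$$R^*_{P^+},\,R^*_{P^-}\le(\tfrac12+\gamma)m,\qquad R_{P^+}(\sigma)+R_{P^-}(\sigma)\ge(\tfrac32-\gamma)m\quad\text{for all }\sigma.$$

*Proof.* Choose $0<\eta\le1/2$ with $2\eta+\sqrt{2\eta}\le\gamma$, and an integer $s$ with $(3/4)^s\le\eta$. Put $\delta=\eta/s$, $b=\lfloor\log_2(\eta m)\rfloor$ and $N=\lfloor b/s\rfloor$. For small $c$ and large $m$, we have $k<\sqrt{\delta N/2}$.

There are distributions $\mu_0,\nu_0$ on $\{0,1\}^N$ with the same moments up to degree $k$ such that $\mu_0(0)\ge1-\delta$ and $\nu_0(0)=0$. Otherwise, the two compact convex sets of moment vectors could be separated. This would give a polynomial $q$ of degree at most $k$ with $\mathbb E_{\mu_0}q<0\le\mathbb E_{\nu_0}q$ for all such $\mu_0,\nu_0$. After scaling, $q(0)=-1$ and $0\le q(z)\le1/\delta-1$ for $z\ne0$. This contradicts (F3).

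Each coordinate equals 1 with probability at most $\delta$ under $\mu_0$, and hence under $\nu_0$. So every atom of $\nu_0$ has mass at most $\delta\le1/2$. Let $\mu$ and $\nu$ be the $s$-fold products of $\mu_0$ and $\nu_0$, padded with zeros to length $b$. They agree on any $k$ coordinates. Writing $|\cdot|$ for Hamming weight and taking $z,z'$ independent, we have
$$\mu(0)\ge1-\eta,\qquad\mathbb E_{z,z'\sim\nu}\,2^{-|z\oplus z'|}\le(3/4)^s\le\eta.$$

Divide the labels into groups of size $2^b$, and index each group by $u\in\{0,1\}^b$. The fewer than $2^b$ leftover labels always come last, in a fixed order. Let $\pi_z^+$ list the groups in increasing order and $\pi_z^-$ in decreasing order. Both rank each group lexicographically by $u\oplus z$.

Two labels in a group are ordered by the bit of $z$ at the first coordinate where their indices differ. A binary tree with $k$ leaves has at most $k-1$ branching nodes. Hence the restriction of $\pi_z^\pm$ to $k$ labels depends on at most $k-1$ bits of $z$.

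Let $P^+$ output, with equal probability, $\pi_z^+$ for $z\sim\mu$ or $\pi_z^-$ for $z\sim\nu$. Define $P^-$ by exchanging $\mu$ and $\nu$. The two distributions have the same marginals on $k$-sets, and $R_{P^\pm}(\pi_0^\pm)\le(1+\eta)m/2$.

Within a group, the orders for $z$ and $z'$ have a longest common subsequence of length $2^{b-|z\oplus z'|}$. This follows by induction on $b$: both halves can be used if the first bits agree, and only one half otherwise.

Fix $\sigma$ and a sign, and let $A_z$ be a longest common subsequence of $\sigma$ and $\pi_z^\pm$. Then $A_z\cap A_{z'}$ is a common subsequence of $\pi_z^\pm$ and $\pi_{z'}^\pm$. By the Cauchy–Schwarz inequality,
$$\big(\mathbb E_{z\sim\nu}|A_z|\big)^2\le m\,\mathbb E_{z,z'\sim\nu}|A_z\cap A_{z'}|\le m(\eta m+2^b)\le2\eta m^2.$$
Consequently,
$$\mathbb E_{\pi\sim P^\pm}\operatorname{lcs}(\sigma,\pi)\le\tfrac12\big(\operatorname{lcs}(\sigma,\pi_0^\pm)+\eta m+\sqrt{2\eta}\,m\big).$$
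A common subsequence of $\pi_0^+$ and $\pi_0^-$ uses at most one group and the leftover labels, so
$$\operatorname{lcs}(\sigma,\pi_0^+)+\operatorname{lcs}(\sigma,\pi_0^-)\le m+\operatorname{lcs}(\pi_0^+,\pi_0^-)\le(1+2\eta)m.$$
Combining the last two displays gives $R_{P^+}(\sigma)+R_{P^-}(\sigma)\ge(\frac32-2\eta-\sqrt{2\eta})m$. ∎

**Corollary 2 (Optimal granularity).** *For every fixed $1<\rho<3/2$, we have $k_\rho(m)=\Theta(\sqrt{\log m})$. The same granularity is necessary and sufficient for excess risk at most $\varepsilon m$, for every fixed $0<\varepsilon<1/4$.*

*Proof.* Sufficiency follows from Corollary 1 with $\zeta=0$, together with $R_P^*\le m$. For necessity, a rule has the same output distribution on $P^+$ and $P^-$. On one of them its expected risk is at least $(3/4-\gamma/2)m$, while the Bayes risk is at most $(1/2+\gamma)m$. Choose $\gamma$ sufficiently small. ∎

## 5 Computational Complexity

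At the optimal granularity, the reduction uses $m^{O(\sqrt{\log m})}$ models, each with $m^{o(1)}$ classes. By Corollary 1, estimating each marginal to accuracy $m^{-o(1)}$ suffices for excess risk $\varepsilon m$.

We do not claim that the minimization in (1) is efficient. The Ulam median has no polynomial-time approximation scheme even for four rankings, unless $\mathrm P=\mathrm{NP}$ [4], so this difficulty is present even with complete information.

The proof does yield optimal algorithms in the query model. Let $d$ again be the number of entries that must be deleted to sort an array of length $n$, now for arbitrary $n$.

**Theorem 3 (Quantum query complexity).**

(a) *For fixed $0<\varepsilon<1/8$, estimating the LIS length within $\varepsilon n$ has bounded-error quantum query complexity $\Theta(\sqrt{\log n})$.*

(b) *For fixed $0<\varepsilon<1$ and any $n^{-1/2}\le\delta\le1/8$, distinguishing $d\le\delta n$ from $d\ge(1+\varepsilon)\delta n$ has bounded-error quantum query complexity $\Theta(\sqrt{(\log n)/\delta})$. The constants depend only on $\varepsilon$.*

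*The upper bounds use only comparisons. The lower bounds hold even if queries return values.*

*Proof.* The upper bound in (a) is Lemma 5. For (b), pad the array and apply Lemma 6 with accuracy $\varepsilon/4$. For a known $\delta'\in[\delta/2,\delta]$, the acceptance probability $\alpha$ is at most $(1+\varepsilon/4)\delta'$ in the first case and at least $(1+\varepsilon/2)\delta'$ in the second. Amplitude estimation [8] uses $O(M)$ applications of the algorithm and its inverse to estimate $\alpha$ within $O(\sqrt\alpha/M+1/M^2)$, with probability at least $8/\pi^2$. Taking $M=O(1/(\varepsilon\sqrt\delta))$ separates the cases.

For the lower bounds, we use the construction in [6] with digits reduced modulo $100n$. Choose $2^b\in[4\delta n,8\delta n)$ and form $t=\lfloor n/2^b\rfloor\ge1/(16\delta)$ consecutive groups of $2^b$ positions. Give group $j$ a string $z^j\in\{0,1\}^b$, and write $z=(z^1,\dots,z^t)$.

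For each $j$ and each binary string $v$ of length less than $b$, draw an independent uniform residue $a_{j,v}$. Position $u\in\{0,1\}^b$ of group $j$ receives the value $(j,e_1,\dots,e_b)$, ordered lexicographically, where
$$e_i=\big(a_{j,u_1\dots u_{i-1}}+(u_i\oplus z_i^j)\big)\bmod100n.$$
Leftover positions receive larger, increasing values.

With probability at least $0.99$, no residue equals $100n-1$. In that event the array is sorted if $z=0$, and has $d\ge2^{b-1}\ge2\delta n$ otherwise.

Now consider any $q$ positions. At a prefix where their paths do not branch, the one digit they reveal is uniform, whatever $z$ is. Their joint distribution therefore depends on at most $q$ bits of $z$. By (F1), the acceptance probability of a $Q$-query algorithm, averaged over the residues, is a polynomial of degree at most $2Q$ in the $tb$ bits of $z$.

If the algorithm solves (b) and accepts in the second case, this polynomial lies in $[0,1]$ and exceeds its value at 0 by at least $1/4$ at every other point. By (F3), $Q=\Omega(\sqrt{tb})=\Omega(\sqrt{(\log n)/\delta})$. The same instances with $\delta=1/8$ prove the lower bound in (a). ∎

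For comparison, the classical algorithm of [22] solves the problem in (b) with $(1/(\delta\varepsilon))^{O(1/\varepsilon)}(\log n)^{O(1)}$ queries, and every classical algorithm needs $\Omega((\log n)/\delta)$ [6].

## 6 Conclusion and Future Research

We have determined how far a decomposition of label ranking must go beyond pairs to be nearly optimal for the Ulam distance. Subsets of size $\Theta(\sqrt{\log m})$ are necessary and sufficient, for both relative and additive guarantees.

The result is asymptotic. The recursion in Lemma 5 produces large constants, so it does not prescribe $k$ for the small label sets in the experiments of [9]. The optimal dependence on $\varepsilon$ remains open. So does the best ratio achievable at constant granularity, which lies between $3/2$ and 9. Finally, our rule uses class probabilities, whereas LR2MC uses only predicted classes. It would be useful to know whether cost-sensitive classifiers on subsets of the same size can attain the same guarantee.
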